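# ITERATED SMOOTHING AND THE MATRIX–VECTOR COMPLEXITY OF MAX-TYPE CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many products with $A$ and $A^T$ are needed to minimize $f(x)=\max_{u\in Q_{\rm d}}u^TAx$ to accuracy $\epsilon$ over a convex set of Euclidean radius $R$. The dual set $Q_{\rm d}\subset\mathbb R^m$ is known, $f$ is $G$-Lipschitz, and computations that do not involve $A$ are not charged. Let $\kappa=GR/\epsilon$. We prove that the deterministic complexity, in the worst case over the two sets, is of order
$$\min\{\kappa^2,\ m^{1/3}\kappa^{2/3},\ m\},$$
up to a factor $(\ln m)^{1/3}$. The middle term is attained by a smoothing method that updates its prox-function as it runs. For some dual sets of dimension polynomial in $\kappa$, even randomized methods need $\Omega(\kappa^2)$ products, so the max-structure gives no gain over the subgradient method. In contrast, $\mathcal O(\kappa\ln^2(2m))$ products suffice whenever $f(x)$ is a symmetric or unitarily invariant norm of $Ax$.

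***Index Terms*—** convex optimization, smoothing techniques, oracle complexity, lower bounds, bilinear games.

## 1. INTRODUCTION

Many non-smooth objectives in signal processing, among them total variation and the $\ell_1$-norm of a transform, have the form $f(x)=\max_{u\in Q_{\rm d}}u^TAx$. Nesterov [1] smooths such a function by subtracting a strongly convex prox-function inside the maximum. An accelerated gradient method then needs $\mathcal O(1/\epsilon)$ iterations, whereas a general Lipschitz convex function needs $\Theta(1/\epsilon^2)$ subgradients [2].

Jensen, Østergaard and Jensen [3] asked whether the complexity falls further if the smoothing is changed in every iteration. Their simulations suggested that it does, although their proved error bound decreases only logarithmically. Later schedules for the smoothness parameter recover Nesterov's order, in some cases up to a logarithm [4, 5].

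These comparisons hide a constant. The subgradient method needs $\mathcal O(\kappa^2)$ iterations, where $\kappa=GR/\epsilon$ involves only the Lipschitz constant $G$ and the radius $R$. The smoothing bound also involves the prox-function. If that function is chosen from $Q_{\rm d}\subset\mathbb R^m$ alone, the best general consequence of [1] is $\mathcal O(\sqrt m\,\kappa)$, see Sec. 2. This is the geometric mean of $\kappa^2$ and of the $m$ products needed to read $A$, so it never improves on the smaller of the two. How much does the max-structure really give, and does it help to change the smoothing during the run?

Answers are known for particular sets. For Euclidean balls in high dimension, order $\kappa$ is optimal [6, 7]. For the simplex, the deterministic complexity is $\kappa^{2/3}$ up to logarithms, by the lower bound of Kornowski and Shamir [8] and the algorithms of Karmarkar, O'Carroll and Sidford [9, 10]. We know of no earlier lower bound of order above $\kappa$ for methods that may multiply arbitrary vectors by both $A$ and $A^T$.

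In this paper, we determine the deterministic worst case over all dual sets, up to a factor $(\ln m)^{1/3}$. We first review smoothing in a form that lets the prox-function vary. We then give a method that uses $\mathcal O(m^{1/3}\kappa^{2/3})$ products for every $Q_{\rm d}$, and a second method that uses $\mathcal O(\kappa\ln^2(2m))$ products for every symmetric or unitarily invariant norm. Our main contribution is the pair of lower bounds in Sec. 5. The first matches the general upper bound for deterministic methods, up to the stated factor. The second shows that no method, randomized or not, needs only $\kappa^{2-c}\,\mathrm{polylog}(m)$ products for all dual sets, for any $c>0$.

The upper bounds build on earlier ideas. The first combines John's ellipsoid with a mechanism from [9], where unsuccessful steps improve a low-rank model of $A$ and are charged to its Frobenius norm. The second adapts Burkholder's method, as used in online learning by Foster, Rakhlin and Sridharan [11]. See [12] for adaptive smoothing of the nuclear norm in that setting.

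## 2. A SMOOTHING METHOD

Let $Q_{\rm p}\subset\mathbb R^N$ and $Q_{\rm d}\subset\mathbb R^m$ be compact convex sets. We consider
$$\underset{x\in Q_{\rm p}}{\text{minimize}}\quad f(x)=h(Ax),\qquad h(y)=\max_{u\in Q_{\rm d}}u^Ty, \tag{1}$$
with dual function $g(u)=\min_{x\in Q_{\rm p}}u^TAx$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $P_Q$ for the projection onto $Q$.

A method is given both sets, a point $z_0\in Q_{\rm p}$, and positive numbers $R,G$ with
$$\max_{x\in Q_{\rm p}}\|x-z_0\|\le R,\qquad \max_{u\in Q_{\rm d}}\|A^Tu\|\le G. \tag{2}$$
The second condition says that $f$ is $G$-Lipschitz, and we call such an $A$ *admissible*. The method accesses $A$ only through exact products $Ax$ and $A^Tu$, for arbitrary $x\in\mathbb R^N$ and $u\in\mathbb R^m$. It must return a point $\hat x\in Q_{\rm p}$. We count only products, and write $f^*$ for the optimal value.

Suppose a prox-function $d:Q_{\rm d}\to[0,\Delta]$ is 1-strongly convex for a norm $\|\cdot\|_d$, and let $L=\max_{u\ne0}\|A^Tu\|/\|u\|_d$. The bound in [1] is $\mathcal O(L\sqrt\Delta\,R/\epsilon)$. Take $Q_{\rm d}=[-1,1]^m$. Replacing the coordinates of the origin by random signs, one at a time, gives $\frac12\sum_i\|e_i\|_d^2\le\Delta$. Hence, for some $i$ and any unit vector $v$, the admissible matrix $Ge_iv^T$ has $L\sqrt{2\Delta}\ge\sqrt m\,G$. No prox-function chosen in advance removes the factor $\sqrt m$ from this bound.

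We therefore allow a different convex approximation $h_k$ of $h$ in each iteration. With $S_0=0$ and $\mu>0$, compute for $k=1,\dots,K$
$$
\begin{aligned}
y_k&=S_{k-1}+Az_{k-1}, & u_k&\in\partial h_k(y_k)\cap Q_{\rm d},\\
z_k&=P_{Q_{\rm p}}(z_{k-1}-\mu A^Tu_k), & S_k&=S_{k-1}+Az_k .
\end{aligned} \tag{3}
$$
The output is $\hat x=\frac1K\sum_kz_k$ and $\hat u=\frac1K\sum_ku_k$. This is the optimistic form of an accelerated method [13]. For $h_k(y)=\max_{u\in Q_{\rm d}}\{u^Ty-\mu d(u)\}$, it uses Nesterov's approximation with smoothness parameter $\mu/k$ at the point $y_k/k$.

**Lemma 1.** *Let $p_k=z_k-z_{k-1}$ and $\tau_k=h_{k+1}(y_k+Ap_k)-h_k(y_k)-u_k^TAp_k$. Then*
$$K\big(f(\hat x)-g(\hat u)\big)\le\frac{R^2}{2\mu}+h_1(0)+h(S_K)-h_{K+1}(S_K)+\sum_{k=1}^K\Big(\tau_k-\frac{\|p_k\|^2}{2\mu}\Big).$$

*Proof.* Convexity gives $h_k(y_k)\le h_k(S_{k-1})+u_k^TAz_{k-1}$. Since $S_k=y_k+Ap_k$,
$$h_{k+1}(S_k)\le h_k(S_{k-1})+u_k^TAz_k+\tau_k .$$
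For every $x\in Q_{\rm p}$, the projection in (3) gives
$$2\mu\,u_k^TA(z_k-x)\le\|x-z_{k-1}\|^2-\|x-z_k\|^2-\|p_k\|^2 .$$
Sum both inequalities over $k$, let $x$ attain $g(\hat u)$, and use $h(S_K)=Kf(\hat x)$. ∎

## 3. ITERATED SMOOTHING FOR ARBITRARY DUAL SETS

The ideal prox-function is $\frac12\|A^Tu\|^2$. It produces the Moreau envelope of $f$ and an $\mathcal O(\kappa)$ iteration bound, but it requires all of $A$. We will learn it along the directions that the iterates take, and use an ellipsoid for the other directions.

We may assume that $Q_{\rm d}$ spans $\mathbb R^m$, since otherwise we can work in its span. Let $H$ maximize the determinant over the convex hull of $\{uu^T:u\in Q_{\rm d}\}$. This is the optimal-design form of John's ellipsoid [14]. Then
$$u^TH^{-1}u\le m\quad(u\in Q_{\rm d}),\qquad \operatorname{tr}(A^THA)\le G^2. \tag{4}$$
The first inequality is the optimality condition for $\ln\det$ in the direction $uu^T-H$. The second holds because the trace is an average of values $\|A^Tu\|^2$.

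---

Algorithm: **Learn**

Given $z_0,G,R,K$, set $\lambda=G^2/K$, $\mu=R/\sqrt{G^2+m\lambda}$, $M=\lambda H^{-1}$, $V=\emptyset$, $S_0=0$ and $k=1$.

Repeat while $k\le K$:

1. $u=\operatorname{argmax}_{u\in Q_{\rm d}}\{u^T(S_{k-1}+Az_{k-1})-\frac\mu2u^TMu\}$.
2. $z=P_{Q_{\rm p}}(z_{k-1}-\mu A^Tu)$.
3. Let $v$ be the normalized component of $z-z_{k-1}$ orthogonal to $V$, or $v=0$ if this component vanishes.
4. Set $M=M+(Av)(Av)^T$, and append $v$ to $V$ if $v\neq0$.
5. **If** $(Av)^TH(Av)\le\lambda$, **then** accept: set $u_k=u$, $z_k=z$, $S_k=S_{k-1}+Az$ and $k=k+1$.

---

**Theorem 1.** *For every problem (1) satisfying (2) and every $K\ge1$, **Learn** uses at most $4K+1$ products and gives*
$$f(\hat x)-g(\hat u)\le\frac{GR}{K}\sqrt{1+\frac mK}. \tag{5}$$

*Proof.* The set $V$ is orthonormal, so (4) gives $\sum_{v\in V}(Av)^TH(Av)\le G^2=K\lambda$. Hence fewer than $K$ passes are rejected. After the initial product $Az_0$, each pass needs only $A^Tu$ and $Az$, because $Av$ is a linear combination of stored products. This proves the count.

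At all times $M=\lambda H^{-1}+\sum_{v\in V}(Av)(Av)^T$. Therefore
$$0\le u^TMu\le m\lambda+G^2\qquad(u\in Q_{\rm d}). \tag{6}$$
Let $M_k$ and $V_k$ be the values of $M$ and $V$ when the accepted $u_k$ is computed. Put
$$h_k(y)=\max_{u\in Q_{\rm d}}\Big\{u^Ty-\frac\mu2u^TM_ku\Big\},\qquad h_{K+1}=h_K.$$
The accepted iterates satisfy (3), and $h_{k+1}\le h_k$.

Write $p_k=\sum_{v'\in V_k}\alpha_{v'}v'+\alpha v$, with $\alpha=0$ if $v=0$. The acceptance test gives $(w^TAv)^2\le\lambda w^TH^{-1}w$ for all $w$. By the Cauchy–Schwarz inequality,
$$w^TAp_k\le\|p_k\|\sqrt{w^TM_kw}.$$
Strong concavity of the maximization defining $u_k$ now gives
$$\tau_k\le\max_w\Big\{w^TAp_k-\frac\mu2w^TM_kw\Big\}\le\frac{\|p_k\|^2}{2\mu}.$$
By (6), $h_1(0)\le0$ and $h-h_{K+1}\le\frac\mu2(G^2+m\lambda)$. Lemma 1 and the choice of $\mu$ give (5). ∎

If $K=\lceil(2m)^{1/3}\kappa^{2/3}\rceil$ is at most $m$, the right side of (5) is at most $\epsilon$. Otherwise we read $A$ with $m<K$ products. Thus $\mathcal O(m^{1/3}\kappa^{2/3})$ products suffice for $\kappa\ge1$.

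The theorem also covers games with no given Euclidean structure. Suppose only that $|u^TAx|\le1$ on $Q_{\rm d}\times Q_{\rm p}$. Construct the matrix $H$ for $Q_{\rm p}$, and change primal coordinates to make it the identity. Then $\|x\|\le\sqrt N$ on $Q_{\rm p}$, and $\|A^Tu\|^2$ is an average of values $(u^TAx)^2\le1$. Hence $\mathcal O((mN)^{1/3}\epsilon^{-2/3})$ products give duality gap $\epsilon\le1$. At fixed accuracy, every such game in dimension $n$ is solved with $\mathcal O(n^{2/3})$ products.

## 4. ITERATED SMOOTHING FOR SYMMETRIC NORMS

For most norms used in signal processing, the dependence on $m$ can be made polylogarithmic. Let $h$ be a norm, so that $Q_{\rm d}$ is its dual unit ball. Its *UMD constant* $\beta$ is the least number with
$$\mathbb E\,h\Big(\sum_j\sigma_jD_j\Big)^2\le\beta^2\,\mathbb E\,h\Big(\sum_jD_j\Big)^2$$
for all signs $\sigma_j$ and all finite martingale difference sequences $(D_j)$ on finite probability spaces.

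**Theorem 2.** *Suppose that $h$ is a norm and (2) holds. There is a deterministic method of the form (3) that uses $2K+1$ products and gives*
$$f(\hat x)-g(\hat u)\le2\beta GR/K .$$
*Moreover, $\beta\le C\ln^2(2m)$ for an absolute constant $C$ if $h$ is symmetric, meaning invariant under permutations and sign changes, or if $h$ is a unitarily invariant matrix norm.*

*Proof.* For $\Sigma\succeq0$, let $\omega(\Sigma)=\mathbb E\,h(\zeta)^2$ with $\zeta\sim\mathcal N(0,\Sigma)$. This function is positively homogeneous and monotone in the semidefinite order. Apply the definition of $\beta$ to $(\sigma_jD_j)$, average over random signs, and compare signs with Gaussians by Jensen's inequality. This gives
$$\mathbb E\,h\Big(\sum_jD_j\Big)^2\le\frac\pi2\beta^2\,\mathbb E\,\omega\Big(\sum_jD_jD_j^T\Big). \tag{7}$$
For $\Sigma\succ0$ and $\gamma>0$, define
$$U_\Sigma(y)=\sup_{(D_j)}\mathbb E\Big[h\Big(y+\sum_jD_j\Big)-\gamma\,\omega\Big(\Sigma+\sum_jD_jD_j^T\Big)\Big].$$
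The empty sequence and (7) give, respectively,
$$h(y)-\gamma\omega(\Sigma)\le U_\Sigma(y)\le h(y)+\frac{\pi\beta^2}{8\gamma}. \tag{8}$$
The supremum is finite and jointly convex in $(y,\gamma)$, hence locally Lipschitz in these variables. Also $U_\Sigma(y+y')\le U_\Sigma(y)+h(y')$, so the subgradients of $U_\Sigma$ lie in $Q_{\rm d}$.

We claim that
$$U_{\Sigma+ss^T}(y+s)\le U_\Sigma(y)+u^Ts\qquad\text{for } u\in\partial U_\Sigma(y),\ s\in\mathbb R^m. \tag{9}$$
Take a first difference equal to $s$ with probability $t/(1+t)$ and to $-ts$ otherwise. Continuing with nearly optimal sequences gives
$$t\,U_{\Sigma+ss^T}(y+s)+U_{\Sigma+t^2ss^T}(y-ts)\le(1+t)U_\Sigma(y).$$
For every $F\succeq0$,
$$\Sigma+t^2ss^T+F\preceq(1+t^2s^T\Sigma^{-1}s)(\Sigma+F).$$
So adding $t^2ss^T$ to $\Sigma$ costs no more than increasing $\gamma$ by $\mathcal O(t^2)$. Local Lipschitz continuity and convexity yield
$$U_{\Sigma+t^2ss^T}(y-ts)\ge U_\Sigma(y)-t\,u^Ts-\mathcal O(t^2).$$
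Substitute this, divide by $t$, and let $t\to0$ to obtain (9).

Now run (3) with $\mu=R/(2\beta G)$, $\gamma=1/(4\mu G^2)$ and
$$h_k=U_{\Sigma_{k-1}},\qquad \Sigma_k=\Sigma_{k-1}+(Ap_k)(Ap_k)^T.$$
By (9), $\tau_k\le0$. Since $h(Ax)\le G\|x\|$,
$$\omega(\Sigma_K)\le2\omega(\Sigma_0)+2G^2\sum_k\|p_k\|^2 .$$
Lemma 1 and (8) bound $K$ times the duality gap by $(1+\pi/4)\beta GR+2\gamma\omega(\Sigma_0)$. A sufficiently small $\Sigma_0\succ0$ proves the first assertion.

For the second assertion, symmetric norms are restrictions of unitarily invariant norms to diagonal matrices. It therefore suffices to treat matrices with $r\le m$ singular values. We use two published facts.

- Martingale sign transforms are bounded on $L^q(S_q)$ by $Cq^2/(q-1)$, where $S_q$ is the Schatten class and $1<q<\infty$ [15].
- For any normed space, the $L^2$ bound for these transforms is at most an absolute constant times the $L^q$ bound [16, Theorem 4.2.3].

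Take $q=2+\ln r$ and its conjugate exponent. The corresponding Schatten norms are within a factor $e$ of the spectral and nuclear norms, so both of these have $\beta=\mathcal O(\ln 2r)$. The sum of the $t$ largest singular values is
$$\|Y\|_{(t)}=\min_{Y=Y_1+Y_2}\big\{\|Y_1\|_{S_1}+t\|Y_2\|\big\}.$$
A martingale transform is linear in the final value of the martingale. Splitting that value pointwise shows that $\|\cdot\|_{(t)}$ also has $\beta=\mathcal O(\ln2r)$.

Finally, let $c_t$ be $1/t$ times the $h$-norm of a matrix with $t$ singular values equal to one and the rest zero. Then
$$\max_tc_t\|Y\|_{(t)}\le h(Y)\le\sum_{t=1,2,4,\dots;\ t\le r}c_t\|Y\|_{(t)}.$$
The left inequality follows by averaging the $t$ largest singular values and dropping the others. The right follows by grouping the singular values with indices in $[t,2t)$. The sum has $\mathcal O(\ln2r)$ terms, so $\beta=\mathcal O(\ln^22r)$. ∎

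Theorem 2 covers the nuclear norm, all Schatten and Ky Fan norms, and all sorted $\ell_1$-norms. It is a bound on products only, and we do not claim that $U_\Sigma$ can be evaluated efficiently.

## 5. LOWER BOUNDS

The classical hard matrices [6, 7] are chains,
$$A=\sum_{j=1}^n\xi_j(v_j-v_{j-1})^T, \tag{10}$$
of which each product reveals at most one link. The dual vector that certifies slow progress is essentially $\xi_1+\dots+\xi_n$. Its image under $A^T$ has norm $\sqrt2$, but a Euclidean ball containing it has $G$ of order $\sqrt n$.

We replace the ball by a much smaller set that still contains the certificate of every chain the adversary may choose. The possible chains are the paths of a tree, whose non-root nodes $a$ carry nearly orthogonal vectors $\eta_a$. For a root-to-leaf path $\pi$, let
$$w_\pi=\sum_{a\in\pi}\eta_a .$$
Two paths agree on an initial segment and never meet again. On that segment the sum $A^Tw_\pi$ telescopes, which keeps the Lipschitz constant small.

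In both proofs we allow $k$ *rounds*, each returning a pair $Ax^t$, $A^Tu^t$. This includes every method that uses $k$ products. The values of $G$ and $R$ can be changed by scaling.

### 5.1. Deterministic Methods

**Theorem 3.** *Let $m\ge4$ and $n=k+1\le m/2$. There are $Q_{\rm p}\subset\mathbb R^{2n+1}$, a centrally symmetric $Q_{\rm d}\subset\mathbb R^m$ and parameters $G,R$ with the following property. For every deterministic method using $k$ products, some admissible $A$ has*
$$f(\hat x)-f^*\ge\frac{GR}{\sqrt{2n}+320\,n^{3/2}\sqrt{(\ln m)/m}}. \tag{11}$$

*Proof.* Fix a unit vector $v_0\in\mathbb R^{2n+1}$ and put
$$z_0=n^{-1/2}v_0,\qquad Q_{\rm p}=\{x:v_0^Tx=n^{-1/2},\ \|x-z_0\|\le1\},$$
$$R=1,\qquad\delta=8\sqrt{n(\ln m)/m},\qquad G=\sqrt2+40\delta\sqrt n.$$
The right side of (11) is then $n^{-1/2}$. We first assume $\delta\le1/4$.

*The dual set.* Take an $m$-ary tree of depth $n$. We choose its vectors so that:

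- (a) The matrix whose columns are the vectors on the union of any two paths has all singular values in $[1-\delta,1+\delta]$.
- (b) The matrix whose columns are the vectors of the children of any node has norm at most 3.

Independent $\mathcal N(0,I/m)$ vectors have these properties with positive probability. Indeed, for $r\le m$ such columns, all singular values are within $\sqrt{r/m}+t$ of 1, except with probability $2e^{-mt^2/2}$ [17]. For (a), use $r\le2n$, $t=\sqrt{8n(\ln m)/m}$ and a union bound over $m^{2n}$ pairs. For (b), use $t=1$ and at most $m^n\le e^{m/1024}$ nodes. Define
$$Q_{\rm d}=\operatorname{conv}\{\pm w_\pi\}+\{u:\|u\|\le10\delta\sqrt n\}.$$

*The adversary.* We regard the output as a last query $x^n=\hat x$, $u^n=0$. On receiving $(x^t,u^t)$, choose a unit vector $v_t$ orthogonal to $v_0,\dots,v_{t-1}$ and $x^1,\dots,x^t$. Let $\Pi_t$ be the projection onto $\operatorname{span}\{u^1,\dots,u^t\}$. Starting from the root $a_0$, choose a child $a_t$ of $a_{t-1}$ as described below, and set
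$$\phi_t=\Pi_t\eta_{a_t},\qquad \xi_t=\eta_{a_t}-\phi_t.$$
Answer using the first $t$ terms of (10). For $j>t$ we have $\xi_j\perp u^t$ and $v_j,v_{j-1}\perp x^t$. Hence all answers agree with the final matrix (10).

*The choice of children.* We keep $\Phi=[\phi_1,\dots,\phi_n]$ small in norm by using the trace-exponential potential of [18]. Let $\rho=18n/m$. By (b), the average of $\Pi_t\eta_a\eta_a^T\Pi_t$ over the children is at most $(9/m)\Pi_t$. Thus at least half of the candidates $\phi=\Pi_t\eta_a$ satisfy $\|\phi\|^2\le\rho$. Over these candidates, the average of $\phi\phi^T$ is at most $(\rho/n)I$.

Let $W=\sum_{j<t}\phi_j\phi_j^T$. The Golden–Thompson inequality and $e^s\le1+2s$ on $[0,1]$ give, for each of these candidates,
$$\operatorname{tr}e^{(W+\phi\phi^T)/\rho}\le\operatorname{tr}\big[e^{W/\rho}(I+2\phi\phi^T/\rho)\big].$$
So some child increases the trace by a factor at most $1+2/n$, and we choose it. After $n$ steps the trace is at most $e^2m$. Therefore
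$$\|\Phi\|^2\le\rho(2+\ln m)\le\delta^2.$$
By (a), the singular values of $\Xi=[\xi_1,\dots,\xi_n]$ lie in $[1/2,3/2]$.

*Admissibility.* Suppose $\pi$ shares exactly its first $i$ nodes with $(a_1,\dots,a_n)$. Let $\chi_i\in\mathbb R^n$ consist of $i$ ones followed by zeros. The Gram matrix in (a) is within $3\delta$ of the identity, and $\|\Phi^Tw_\pi\|\le\delta(1+\delta)\sqrt n$. Hence
$$\|\Xi^Tw_\pi-\chi_i\|\le5\delta\sqrt n. \tag{12}$$
The map $\alpha\mapsto\sum_j\alpha_j(v_j-v_{j-1})$ has norm at most 2. It sends $\Xi^Tu$ to $A^Tu$, and $\chi_i$ to $v_i-v_0$. For all $u\in Q_{\rm d}$ we obtain
$$\|A^Tu\|\le\sqrt2+2\big(5\delta\sqrt n+15\delta\sqrt n\big)=G.$$

*The error.* Apply (12) to the chosen path itself. Since the least singular value of $\Xi$ is at least $1/2$, a correction of norm at most $10\delta\sqrt n$ turns $w_\pi$ into a vector $u\in Q_{\rm d}$ with $\Xi^Tu=\chi_n$. Then $A^Tu=v_n-v_0$. Since $-u\in Q_{\rm d}$ and $v_n\perp\hat x$,
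$$f(\hat x)\ge(v_0-v_n)^T\hat x=n^{-1/2}.$$
The point $x^*=n^{-1/2}\sum_{j=0}^nv_j$ is feasible and has $Ax^*=0$. Thus $f^*=0$, which proves (11).

If $\delta>1/4$, take $Q_{\rm d}=\{u:\|u\|\le\sqrt n\}$ instead. Choose the $\xi_t$ orthonormal with $\xi_t\perp u^1,\dots,u^t$, which is possible because $m\ge2n$. Then $\|A^Tu\|\le2\sqrt n\le G$ on $Q_{\rm d}$, and the last step applies with $u=\sum_j\xi_j$. ∎

**Corollary 1.** *Let $T(m,\kappa)$ be the least number of products with which deterministic methods can guarantee $f(\hat x)-f^*\le GR/\kappa$ for all problems (1)–(2) with dual dimension $m$ and arbitrary $N$. There are absolute constants $c,C>0$ such that, for $m\ge4$ and $\kappa\ge1$,*
$$c\min\Big\{\kappa^2,\Big(\frac m{\ln m}\Big)^{1/3}\kappa^{2/3},m\Big\}\le T(m,\kappa)+1\le C\min\big\{\kappa^2,m^{1/3}\kappa^{2/3},m\big\}.$$

*Proof.* The three upper bounds come from the subgradient method, Theorem 1 and reading $A$. For the lower bound, put $n=T(m,\kappa)+1$. Either $n>m/2$, or one of the two terms in the denominator of (11) is at least $\kappa/2$. ∎

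### 5.2. Randomized Methods

The adversary above uses the determinism of the method. To handle randomization, we hide the chain under Gaussian noise, as in lower bounds for eigenvector computation [19]. The dual set is small enough that this noise hardly changes $f$. We have not optimized the dimension.

**Theorem 4.** *For all sufficiently large $n=k+1$, there are sets $Q_{\rm p},Q_{\rm d}$ of dimensions at most $n^{46}$ and parameters $G,R$ with the following property. For every randomized method using $k$ products, there is an admissible $A$ for which, with probability at least $1/2$,*
$$f(\hat x)-f^*\ge\frac{GR}{8\sqrt n}.$$

*Proof.* Set
$$N_0=n^{10},\quad m=n^{46},\quad b=\lceil e^{n^8}\rceil,\quad\theta=n^{-18},\quad\sigma=n^{-7},\quad G=R=2.$$

*The instance.* Label a $b$-ary tree of depth $n$ by unit vectors with $|\eta_a^T\eta_{a'}|\le\theta$ for $a\ne a'$. Normalized random sign vectors will do: there are $e^{\mathcal O(n^9)}$ pairs, and each fails with probability at most $2e^{-n^{10}/2}$. For every unit vector $u$,
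$$\#\{a:|\eta_a^Tu|>\sqrt{2\theta}\}\le1/\theta. \tag{13}$$
Indeed, the Gram matrix of $J$ such vectors has norm at least $2\theta J$ and at most $1+\theta J$.

Let $Q_{\rm d}=\operatorname{conv}\{\pm w_\pi\}$. Define $Q_{\rm p}\subset\mathbb R^{N_0+1}$ as in Theorem 3, but with radius 2. Draw independently a uniform path $(a_1,\dots,a_n)$, vectors $v_1,\dots,v_n\sim\mathcal N(0,I/N_0)$ in $v_0^\perp$, and a standard Gaussian matrix $Z$. Put
$$A=A_0+\sigma Z,\qquad A_0=\sum_{j=1}^n\eta_{a_j}(v_j-v_{j-1})^T.$$

With probability $1-o(1)$, every entry of the Gram matrix of $v_0,\dots,v_n$ is within $n^{-3}$ of the identity, and $\|Z^Tw_\pi\|\le2\sqrt{N_0+1}\,\|w_\pi\|$ for all paths. These facts follow from Chebyshev's inequality and from Gaussian concentration with a union bound. On this event, a path sharing exactly $i$ nodes with the hidden path satisfies
$$\|A^Tw_\pi-(v_i-v_0)\|=\mathcal O(n^{-3/2}).$$
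Hence $A$ is admissible. The feasible point $n^{-1/2}\sum_{j=0}^nv_j$ has value $\mathcal O(n^{-3/2})$, while
$$f(\hat x)\ge n^{-1/2}-v_n^T\hat x-\mathcal O(n^{-3/2}).$$
It therefore suffices to prove
$$\mathbb P\big(|v_n^T\hat x|>1/n\big)=o(1). \tag{14}$$
Averaging over $A$ then gives a fixed admissible matrix as claimed.

*Reduction to independent noise.* Give the method $Av_0$ for free. By linearity, we may assume that $v_0,x^1,\dots,x^k$ are orthonormal, and likewise $u^1,\dots,u^k$. Given $A_0$ and the earlier answers, $Z$ remains standard Gaussian on the block orthogonal to all earlier primal and dual queries.

For a new primal query $x$, the part of $Ax$ in the span of the earlier dual queries is already known. The remaining part is distributed as the projection of $A_0x+\sigma\zeta$, with a fresh standard Gaussian $\zeta$. The same holds for dual queries. The method can therefore be simulated from products with $A_0$ and $A_0^T$ that carry independent $\mathcal N(0,\sigma^2I)$ noise. Call this experiment I. The free product involves only $a_1$.

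*A truncated experiment.* In experiment II, the dual answer in round $t$ omits the terms $j>t$ of $A_0$. Before round $t$, the answers then depend on $v_j$, $j\ge t$, only through its inner products with $x^1,\dots,x^{t-1}$. Consequently, given the path and the past, the numbers
$$\alpha_{j,t}=v_j^Tx^t,\qquad j\ge t,$$
are independent $\mathcal N(0,1/N_0)$. Add a last orthonormal vector $x^n$ so that $\hat x$ lies in the span of $v_0,x^1,\dots,x^n$. Then
$$\mathbb E_{\rm II}(v_n^T\hat x)^2\le4\sum_{t=1}^n\mathbb E_{\rm II}\,\alpha_{n,t}^2=4n/N_0,$$
so (14) holds in experiment II.

*The method does not find deeper nodes.* Let $B_t$ be the event that $|\eta_{a_j}^Tu^t|>\sqrt{2\theta}$ for some $j>t$. Fix $t$, and form experiment III from II by also omitting the terms $j>t$ from the primal answers of rounds $s<t$. In III, the query $u^t$ depends on the path only through $a_1,\dots,a_t$. Each deeper node lies on the path with conditional probability at most $1/b$, so (13) gives
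$$\mathbb P_{\rm III}(B_t)\le1/(\theta b).$$
Consider the joint law of the hidden variables and the history up to the choice of $u^t$. By the chain rule, the relative entropy of II with respect to III is
$$\frac1{2\sigma^2}\sum_{s<t}\mathbb E_{\rm II}\Big\|\sum_{j>t}\eta_{a_j}(\alpha_{j,s}-\alpha_{j-1,s})\Big\|^2\le\frac{n}{2\sigma^2}\cdot\frac{4n}{N_0}=2n^6.$$
The data-processing inequality for the event $B_t$ now yields
$$\mathbb P_{\rm II}(B_t)\le\frac{2n^6+\ln2}{\ln(\theta b)}=\mathcal O(n^{-2}).$$
Thus, in II, no $B_t$ occurs with probability $1-o(1)$.

*Removing the truncation.* In experiment IV, the dual answer in round $t$ omits the terms $j>t$ only if $B_t$ occurs. The relative entropy of II with respect to IV is at most
$$\frac n{2\sigma^2}\cdot2\theta\;\mathbb E\Big(\sum_j\|v_j-v_{j-1}\|\Big)^2\le\frac{2n^3\theta}{\sigma^2}=\frac2n.$$
By Pinsker's inequality, with probability $1-o(1)$ in IV, no $B_t$ occurs and $|v_n^T\hat x|\le1/n$. Experiments I and IV coincide until some $B_t$ occurs. This proves (14). ∎

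## 6. CONCLUSIONS

We determined the worst-case deterministic number of matrix–vector products for max-type minimization, up to a factor $(\ln m)^{1/3}$. When $m$ is small compared with $\kappa^4$, updating the prox-function during the run improves on the subgradient bound for every dual set. When $m/\ln m\ge\kappa^4$, there are dual sets for which no deterministic method improves on its order. For symmetric and unitarily invariant norms, the rate of the Moreau envelope is attainable up to a squared logarithm.

The hard dual sets are specially constructed, so the lower bounds do not apply to the particular examples simulated in [3]. Our results also do not bound the work spent on subproblems over $Q_{\rm d}$. For randomized methods we proved the $\kappa^2$ barrier in polynomial dimension, and the exact dependence on $m$ remains open.
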